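# RCD: Randomized Cohn Design with the Optimal Approximation Ratio for Bayesian Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with a limited budget has to choose both its subjects and their treatments. Cha and Lee (2024) proved that their policy ABC3 makes the best single next choice for estimating the conditional average treatment effect under a Gaussian process prior. We study the error at the end of the experiment. Let $n$ be the budget and let $\kappa$ bound the prior signal-to-noise ratio of one observation. We give a polynomial-time policy, RCD, whose expected error is at most $1+\kappa$ times that of the best adaptive policy. This holds for every kernel, dimension and budget, and the two potential outcomes may be correlated. We prove that every smaller constant is NP-hard to achieve, already in the model of Cha and Lee. We also show that the worst-case ratio of ABC3 is $\Theta(\sqrt n)$ for every fixed $\kappa$. For ordinary Bayesian A-optimal design, our results replace the recent ratio $\kappa+1.582$ of Mussmann (2026) by the exact threshold $\kappa+1$.

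## 1 Introduction

Covariates are often available for a large pool of people, while outcomes can be measured for only a few. Each enrolled subject reveals just one of two potential outcomes. The quality of a treatment effect estimate therefore depends on who is enrolled and on which arm each subject joins.

Cha and Lee (2024) treated this choice as Bayesian active learning. Their main theorem (Theorem 4.1 of that paper) says that the subject and arm minimizing the expected error after one more observation are those minimizing the integrated posterior variance. This is the criterion of Cohn, Ghahramani and Jordan (1994), and ABC3 applies it repeatedly. The theorem does not compare the resulting experiment with the best one of the same size.

For regression without treatments, Mussmann (2026) made such a comparison. The greedy rule loses at most the factor

$$\left(1-e^{-1/(1+\kappa)}\right)^{-1}\in(\kappa+1.5,\ \kappa+1.582).$$

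Two questions remain. (1) Is a constant factor possible when observing a subject in one arm rules out the other arm? (2) What is the best factor for any efficient policy? We answer both.

- We strengthen the one-step theorem to a guarantee for the whole experiment: RCD is within $1+\kappa$ of every adaptive policy (Theorem 4.1).
- We show that ABC3 has no constant-factor guarantee. Its ratio is at most $1+\sqrt{2\kappa(1+\kappa)n}$, and the order $\sqrt n$ is attained with three covariates (Theorem 5.1).
- We prove that $1+\kappa$ is optimal for every $\kappa>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.2).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents RCD and its properties, and Section 5 compares it with other policies. Sections 6 and 7 discuss limitations and conclude. The proofs are in Appendix A.

## 2 Related Works

Addanki et al. (2022) study treatment effect estimation under a sample budget in linear models. E. Gao et al. (2026) and J. Gao et al. (2026) use observational data to guide an active experiment. Our question is different: we compare a policy with the best design for the given pool and prior. That a fixed design is Bayes optimal in Gaussian models is classical (Chaloner and Verdinelli 1995; Kasy 2016).

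With one arm, our problem is Bayesian A-optimal design, which Li (2025) proved NP-hard to solve exactly. Bian et al. (2017) and Chamon and Ribeiro (2017) bound the variance that the greedy rule removes. The closest work is Mussmann (2026), who bounds the variance that remains and calls $\kappa$ the maximum initial leverage score. He also gives instances with greedy ratio at least $(1+\kappa)/5$ for $\kappa\ge4$. That lower bound concerns one algorithm and leaves the constant open.

Rounding a convex relaxation is a standard route to designs (Nikolov, Singh and Tantipongpipat 2022). Under a cardinality constraint, Dereziński, Liang and Mahoney (2020) obtain the ratio $1+\varepsilon$ when the budget is at least of order $d_{\rm eff}/\varepsilon+\log(1/\varepsilon)/\varepsilon^2$, where $d_{\rm eff}$ is an effective dimension. We need no lower bound on the budget, and we handle the partition constraint of one arm per subject. Without a prior, Bansal and Xu (2026) show that A-optimal design under partition constraints is hard to approximate even within exponential factors.

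One arm with a single scalar target is equivalent to sparse ridge regression. Relaxation and rounding for that problem appear in Pilanci, Wainwright and El Ghaoui (2015) and Yi and Li (2026). We have not compared the latter's ratios with ours, and claim no priority for the upper bound in that special case.

Several of our tools are borrowed. Pivotal sampling is due to Deville and Tillé (1998), its variance bound is due to Chauvet and Ruiz-Gazen (2017), and Shimizu et al. (2024) applied it to active regression. Our rounding analysis is a form of Maurey's sparsification argument (Pisier 1981). Our reduction uses the Smooth Label Cover problem of Khot (2002), with linear edge constraints as in Guruswami et al. (2016) and Briët, Regev and Saket (2015). Çivril (2017) used Label Cover for sparse approximation.

## 3 Problem Formulation

The pool has covariates $x_1,\dots,x_N$, and the budget is $n\le N$. Let $\Omega=\{1,\dots,N\}\times\{0,1\}$ be the set of subject–arm pairs. The prior on $(Y^0,Y^1)$ is a centered, measurable, jointly Gaussian process. The pair $e=(i,a)$ has outcome $y_e=Y^a(x_i)+\epsilon_e$, with independent noise $\epsilon_e\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_e>0$.

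The conditional average treatment effect is $\tau=Y^1-Y^0$. Fix a distribution $\mathbb P$ on covariates with $0<\int\mathbb V[\tau(x)]\,d\mathbb P(x)<\infty$. The error of an estimator $\hat\tau$ is

$$\epsilon_{PEHE}(\hat\tau)=\int(\hat\tau(x)-\tau(x))^2\,d\mathbb P(x).$$

**Definition 3.1.** A *design* is a set of $n$ pairs with distinct subjects. A *policy* builds a design one pair at a time, and may use earlier outcomes and independent randomness. For $S\subseteq\Omega$ let

$$R(S)=\int\mathbb V[\tau(x)\mid y_e,\ e\in S]\,d\mathbb P(x),$$

and let $\mathrm{OPT}_n$ be the minimum of $R$ over designs.

At each step, ABC3 adds a pair that decreases $R$ the most among the pairs whose subject is unused.

**Assumption 3.2** (Signal-to-noise ratio). For some $\kappa>0$, every $e=(i,a)$ satisfies $\kappa_e:=\mathbb V[Y^a(x_i)]/\sigma_e^2\le\kappa$.

The pool is finite, so this assumption only names a parameter. The default acquisition model of Cha and Lee, an RBF kernel with unit noise, has $\kappa=1$.

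**Definition 3.3.** In the *standard model*, $Y^0$ and $Y^1$ are independent with a common kernel $k$, all $\sigma_e$ are equal, and $\mathbb P$ is uniform on the pool.

This is the model of Cha and Lee. Our main guarantee does not need it, and both of our lower bounds hold within it.

## 4 Proposed Method

### 4.1 RCD: Randomized Cohn Design

We first write $R$ in matrix form. Choose $\theta\sim\mathcal N(0,I)$ whose coordinates span the same space as the $2N$ variables $Y^a(x_i)$. Then $Y^a(x_i)/\sigma_e=v_e^T\theta$ with $\|v_e\|^2=\kappa_e$. For $p\in[0,1]^\Omega$ set

$$M(p)=I+\sum_ep_ev_ev_e^T,\qquad M_S=M(\mathbf 1_S).$$

The posterior covariance of $\theta$ after observing $S$ is $M_S^{-1}$. Each $\tau(x)$ equals $u(x)^T\theta$ plus a term independent of all outcomes. Hence $R(S)$ is a nonnegative constant plus $\operatorname{tr}(M_S^{-1}\int uu^Td\mathbb P)$. We absorb the constant into one extra coordinate, on which every $v_e$ vanishes. This gives a nonzero matrix $W\succeq0$ with

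$$R(S)=\Phi(\mathbf 1_S),\qquad \Phi(p):=\operatorname{tr}\left(WM(p)^{-1}\right).$$

The function $\Phi$ is convex. Let $\Phi_n^*$ be its minimum over

$$\mathcal P_n=\Big\{p\ge0:\ p_{i0}+p_{i1}\le1\text{ for all }i,\ \ \sum_ep_e=n\Big\}.$$

RCD nearly minimizes $\Phi$ and then draws subjects by *pivotal sampling*, which works as follows. List the subjects with weights $\pi_i\in[0,1]$ that have an integer sum. While at least two remain on the list, let $s$ be the total weight of the first two.

- If $s\le1$, keep one of the two with probability proportional to its weight. Give it weight $s$ and discard the other.
- If $s>1$, keep one of the two with probability proportional to one minus its weight. Give it weight $s-1$ and enroll the other.

The kept subject stays at the front, and for $s\in\{0,2\}$ we keep the first. The last subject has weight $0$ or $1$, and is enrolled if it has weight $1$.

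**Algorithm 1: RCD**

**Input:** pool, prior, noise variances, $\mathbb P$, budget $n$. **Output:** a design $S$.

1. Find $p\in\mathcal P_n$ with $\Phi(p)\le\left(1+\frac{\kappa}{1+\kappa n}\right)\Phi_n^*$.
2. In the standard model, replace $p_{i0}$ and $p_{i1}$ by their average.
3. Enroll $n$ subjects by pivotal sampling with weights $\pi_i=p_{i0}+p_{i1}$.
4. Independently assign each enrolled subject $i$ to arm $a$ with probability $p_{ia}/\pi_i$.

Step 2 does not increase $\Phi$, because in the standard model this convex function is invariant under exchanging the arms. Our main theorem compares RCD with all policies at the end of the experiment.

**Theorem 4.1.** *Under Assumption 3.2, for every $n\le N$:*

*(i) Every policy and every estimator satisfy $\mathbb E[\epsilon_{PEHE}]\ge\mathbb E[R(S)]\ge\mathrm{OPT}_n\ge\Phi_n^*$. The first inequality is an equality for the posterior mean.*

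*(ii) RCD with the posterior mean satisfies*

$$\mathbb E[\epsilon_{PEHE}]\le(1+\kappa)\,\Phi_n^*\le(1+\kappa)\,\mathrm{OPT}_n.$$

*(iii) For every $p\in\mathcal P_n$, the design drawn in Steps 3 and 4 satisfies*

$$\mathbb E\left[M_S^{-1}\right]\preceq\Big(I+\sum_e\frac{p_e}{1+\kappa_e}v_ev_e^T\Big)^{-1}.$$

The proof is in Appendix A.1. Part (i) is the classical benchmark, and (ii) follows from (iii). Part (iii) says that rounding costs no more than adding each observation's prior variance to its noise variance.

The proof works for any number of arms. For one arm and the objective $\operatorname{tr}(\Lambda+\sum_{i\in S}x_ix_i^T)^{-1}$ of Mussmann (2026), take $W=\Lambda^{-1}$ and $v_i=\Lambda^{-1/2}x_i$. At $\kappa=1$ our expected ratio is at most $2$, against his $2.54$. As $\kappa\to0$ ours tends to $1$, against his $1.58$.

The vectors $v_e$ need not be computed. Let $K$ be the prior covariance matrix of the $2N$ variables $Y^a(x_i)$, and let $c(x)$ be the vector of their covariances with $\tau(x)$. Put $H=\int cc^Td\mathbb P$ and $D_p=\operatorname{diag}(p_e/\sigma_e^2)$.

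**Proposition 4.2.** *We have $\Phi(p)=R(\emptyset)-\operatorname{tr}\left[HD_p(I+KD_p)^{-1}\right]$. Given rational $K$, $H$, $R(\emptyset)$, $\kappa$ and noise variances, RCD runs in polynomial time.*

The proof is in Appendix A.2.

### 4.2 Theoretical Analysis

This subsection assumes the standard model and the posterior mean estimator. Step 4 is then a fair coin flip that ignores all outcomes, so treatment is randomized and each arm has probability $1/2$.

#### Error Relative to the Oracle Estimator

Cha and Lee state their theorem for $\epsilon^\Omega_{PEHE}(\hat\tau)=\int(\hat\tau-\hat\tau_\Omega)^2d\mathbb P$, where $\hat\tau_\Omega$ is the posterior mean given all $2N$ outcomes. The difference $\tau-\hat\tau_\Omega$ has mean zero given these outcomes and the policy's randomness. Therefore

$$\mathbb E[\epsilon^\Omega_{PEHE}]=\mathbb E[R(S)]-R(\Omega)\ge\Phi_n^*-R(\Omega).$$

A ratio $c\ge1$ for this error implies the ratio $c$ for $\epsilon_{PEHE}$. So the lower bounds of Section 5 apply to it, while an upper bound needs a further argument.

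**Theorem 4.3.** *Let $p\in\mathcal P_n$ satisfy $p_{i0}=p_{i1}$ for all $i$.*

*(i) Steps 3 and 4 give $\mathbb E[\epsilon^\Omega_{PEHE}]\le(1+2\kappa)(\Phi(p)-R(\Omega))$.*

*(ii) Fix $\varepsilon\in(0,1)$. In Step 3, instead enroll subjects independently with probabilities $(1-\varepsilon)\pi_i$. Redraw if there are more than $n$, and fill any remaining places arbitrarily. Assign arms by fair coins. Then*

$$\mathbb E[\epsilon^\Omega_{PEHE}]\le\frac{(1+\kappa)(1+\varepsilon)}{(1-\varepsilon)(1-e^{-\varepsilon^2n/2})}\,(\Phi(p)-R(\Omega)).$$

The proof is in Appendix A.3. With a minimizing $p$ and $\varepsilon=\sqrt{\log n/n}$, the ratio for this error is $(1+\kappa)(1+O(\sqrt{\log n/n}))$.

#### Unknown Budget

ABC3 does not need to know $n$ in advance. A doubling argument gives RCD the same feature.

**Proposition 4.4.** *One can draw in polynomial time an ordering of the pool, with arms, whose first $n$ pairs $S_n$ satisfy $\mathbb E[R(S_n)]\le4(1+\kappa)\,\mathrm{OPT}_n$ for every $n\le N$.*

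The proof is in Appendix A.4.

#### Balance and Type 1 Error

Fair coins bring two classical benefits. Let $n_a$ be the size of arm $a$ and $\mathbb P^a$ its empirical covariate distribution. Let MMD be the distance between kernel mean embeddings (Gretton et al. 2012).

**Proposition 4.5.** *For RCD, on the event $n_0,n_1\ge1$,*

$$\mathbb E\left[\mathrm{MMD}(\mathbb P^1,\mathbb P^0)^2\mid n_0,n_1\right]\le\frac n{n-1}\Big(\frac1{n_0}+\frac1{n_1}\Big)\max_ik(x_i,x_i).$$

*Moreover, the randomization test of Fisher (1935) for the sharp null hypothesis keeps its nominal level, whether or not the prior is correct.*

The proof is in Appendix A.5. The balance bound of Cha and Lee holds for each realization, but it involves the largest eigenvalue of the pool's kernel matrix, which can grow linearly in $N$. The bound above holds in expectation and does not grow with $N$.

## 5 Worst-Case Comparisons

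We compare RCD first with ABC3 and then with all efficient policies. Both lower bounds use the standard model with $k(x,x')=x^Tx'$, unit noise and $\|x_i\|^2\le\kappa$. We call these *linear instances*.

### 5.1 Comparison with ABC3

**Theorem 5.1.** *Let $S_n$ be the design chosen by ABC3, with any rule for ties.*

*(i) Under Assumption 3.2, $R(S_n)\le\left(1+\sqrt{2\kappa(1+\kappa)n}\right)\mathrm{OPT}_n$.*

*(ii) For every $\kappa>0$ there is $c_\kappa>0$ such that, for every $n\ge64$, some linear instance in $\mathbb R^3$ has $R(S_n)\ge c_\kappa\sqrt n\,\mathrm{OPT}_n$.*

The proof is in Appendix A.6. In the instance for (ii), one early observation teaches one arm about a nuisance direction. Subjects carrying that direction become more useful to this arm, and ABC3 sends all of them there. The other arm needs them later, when none is left.

### 5.2 Comparison with All Efficient Policies

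**Theorem 5.2.** *Fix $\kappa>0$ and $\varepsilon\in(0,\kappa)$. Given a linear instance with a rational kernel matrix, a budget $n$ and a number $r>0$, it is NP-hard to distinguish*

$$\mathrm{OPT}_n\le r\qquad\text{from}\qquad\mathrm{OPT}_n\ge(1+\kappa-\varepsilon)\,r.$$

*The same holds for one-arm Bayesian A-optimal design with $\max_ix_i^T\Lambda^{-1}x_i\le\kappa$. Hence no randomized polynomial-time policy guarantees a constant expected ratio below $1+\kappa$, unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix A.7. Each useful subject in the reduction carries a weak common signal and a nuisance term of variance nearly $\kappa$. A satisfying labeling gives a design whose nuisance terms cancel. If no good labeling exists, they act almost like independent noise and raise the noise variance from $1$ to nearly $1+\kappa$.

## 6 Discussion & Limitation

Our results are worst-case statements, and we report no experiments. The lower bounds use a linear kernel and a pool much larger than the budget. They are consistent with the good empirical performance that Cha and Lee report, and better ratios may hold for a particular kernel such as RBF.

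The error guarantees are Bayesian and treat the prior and noise variances as known. They do not cover refitting hyperparameters during the experiment.

The factor $1+\kappa$ is large when noise is small. Theorem 5.2 shows that this cannot be avoided in general. On a given instance, $R(S)/\Phi_n^*$ is a computable bound on the ratio of any design $S$, including that of ABC3.

We leave open the best constant when the budget is unknown. For polynomial-time policies it lies between $1+\kappa$ and $4(1+\kappa)$, unless $\mathrm{NP}=\mathrm{RP}$.

## 7 Conclusion

Minimizing the Cohn criterion one step at a time can lose a factor of order $\sqrt n$ in a two-arm experiment, and loses no more than that. Minimizing it over fractional designs and then randomizing loses at most $1+\kappa$. This is the exact threshold for efficient policies, and in the standard model it is reached with fair coin assignment.

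## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We start with two lemmas. The first is the bound of Chauvet and Ruiz-Gazen (2017), extended to the choice of arms. We prove it for completeness.

**Lemma A.1.** *Let $\xi_e$ indicate $e\in S$ in Steps 3 and 4. Then $S$ is a design, $\mathbb E\xi_e=p_e$, and for all vectors $z_e$,*

$$\mathbb E\Big\|\sum_e(\xi_e-p_e)z_e\Big\|^2\le\sum_ep_e\|z_e\|^2.$$

*Proof.* Summing over coordinates reduces the claim to scalars. Each pivotal step preserves the number of enrolled subjects plus the remaining weight, so exactly $n$ subjects are enrolled. Let $\chi_i$ indicate that subject $i$ is enrolled. We show by induction on $N$ that

$$\mathbb E\chi_i=\pi_i,\qquad\mathbb V\Big[\sum_iz_i\chi_i\Big]\le\sum_i\pi_iz_i^2.\tag{1}$$

For $N=1$ nothing is random. Otherwise let $J\in\{1,2\}$ be the subject kept in the first step, with $q_j=\Pr[J=j]$. Let $r$ be its new weight and $\chi'$ its final indicator. The vector $(\chi',\chi_3,\dots,\chi_N)$ is a pivotal sample for the weights $(r,\pi_3,\dots,\pi_N)$, and it is independent of $J$. Put $U=\sum_{i\ge3}z_i\chi_i$ and $\bar z=\mathbb Ez_J$. By induction,

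$$\mathbb V[\chi'\bar z+U]\le r\bar z^2+\sum_{i\ge3}\pi_iz_i^2.$$

If $s\le1$, then $\mathbb E\chi_j=rq_j=\pi_j$ for $j=1,2$, and the sum in (1) is $\chi'z_J+U$. Conditioning on $(\chi',U)$ shows that its variance is $\mathbb V[\chi'\bar z+U]+r\mathbb V[z_J]$. Now (1) follows from $r\mathbb Ez_J^2=\pi_1z_1^2+\pi_2z_2^2$.

If $s>1$, then $\mathbb E\chi_j=1-(1-r)q_j=\pi_j$, and the sum is $z_1+z_2-(1-\chi')z_J+U$. Its variance is $\mathbb V[\chi'\bar z+U]+(1-r)\mathbb V[z_J]$. Since $\mathbb V[z_J]=\mathbb V[z_{3-J}]$,

$$r\bar z^2+(1-r)\mathbb V[z_J]\le r\mathbb Ez_J^2+\mathbb Ez_{3-J}^2=\pi_1z_1^2+\pi_2z_2^2.$$

This proves (1).

For $\pi_i>0$, let $\bar z_i$ and $\nu_i$ be the mean and variance of $z_{ia}$ when $a$ is drawn as in Step 4. Conditioning on $\chi$ and using (1),

$$\mathbb V\Big[\sum_ez_e\xi_e\Big]=\mathbb V\Big[\sum_i\bar z_i\chi_i\Big]+\sum_i\pi_i\nu_i\le\sum_i\pi_i(\bar z_i^2+\nu_i)=\sum_ep_ez_e^2.\qquad\square$$

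**Lemma A.2.** *For a vector $u$ and any $\beta\in\mathbb R^\Omega$ supported on $S$,*

$$u^TM_S^{-1}u\le Q_u(\beta):=\Big\|u-\sum_e\beta_ev_e\Big\|^2+\sum_e\beta_e^2.$$

*Proof.* The right side is the mean squared error of $\sum_e\beta_ey_e/\sigma_e$ as an estimator of $u^T\theta$. The left side is that of the posterior mean. $\square$

*Proof of Theorem 4.1.* (i) Condition on the policy's randomness. Each chosen pair is then a function of earlier outcomes. The likelihood of the observed sequence is the product of the Gaussian densities of the chosen pairs, exactly as if the realized design $S$ had been fixed in advance. So the posterior expected error is at least $R(S)$, with equality for the posterior mean. Finally, $\mathbf 1_S\in\mathcal P_n$ for every design.

(iii) Fix $u$, and put

$$w_e=\frac{p_e}{1+\kappa_e},\qquad h=M(w)^{-1}u,\qquad t_e=v_e^Th,\qquad\beta_e=\frac{\xi_et_e}{1+\kappa_e}.$$

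The mean of $u-\sum_e\beta_ev_e$ is $u-(M(w)-I)h=h$. By Lemmas A.2 and A.1,

$$\begin{aligned}\mathbb E[u^TM_S^{-1}u]&\le\|h\|^2+\sum_e\frac{p_et_e^2\kappa_e}{(1+\kappa_e)^2}+\sum_e\frac{p_et_e^2}{(1+\kappa_e)^2}\\&=\|h\|^2+\sum_ew_et_e^2=h^TM(w)h=u^TM(w)^{-1}u.\end{aligned}$$

(ii) Let $A=M(p)-I$, so that $M(w)\succeq I+A/(1+\kappa)$. Every eigenvalue $\lambda$ of $A$ lies in $[0,\kappa n]$. On that interval,

$$\frac{1+\lambda}{1+\lambda/(1+\kappa)}\le\frac{(1+\kappa)(1+\kappa n)}{1+\kappa+\kappa n}=:\rho.$$

By (iii), $\mathbb E[R(S)]\le\rho\,\Phi(p)$. Step 1 and the identity $\rho\left(1+\frac\kappa{1+\kappa n}\right)=1+\kappa$ finish the proof. $\square$

### A.2 Proof of Proposition 4.2

Let $V$ have columns $\sigma_ev_e$, so that $V^TV=K$ and $V^TWV=H$. The formula follows from

$$(I+VD_pV^T)^{-1}=I-VD_p(I+KD_p)^{-1}V^T.$$

It allows exact evaluation of $\Phi$ and its gradient at rational points. On $\mathcal P_n$ we have $I\preceq M(p)\preceq(1+\kappa n)I$. Hence $\Phi_n^*\ge R(\emptyset)/(1+\kappa n)$ and $|\partial_e\Phi|\le\kappa R(\emptyset)$.

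Step 1 therefore only requires minimizing a convex Lipschitz function over an explicit polytope, to additive accuracy $\kappa R(\emptyset)/(1+\kappa n)^2$. The ellipsoid method does this in polynomial time. The other steps use $O(N)$ arithmetic operations and random draws. $\square$

### A.3 Proof of Theorem 4.3

Since $W$ is a sum of matrices $uu^T$, it suffices to treat $W=uu^T$. Put $h=M(p)^{-1}u$, $t_e=v_e^Th$ and $\bar\beta_e=p_et_e$. Define

$$A=Q_u(\bar\beta)-R(\Omega),\qquad B=\sum_ep_e(1-p_e)t_e^2.$$

Lemma A.2 gives $A\ge0$. Also $\Phi(p)=\|h\|^2+\sum_ep_et_e^2=Q_u(\bar\beta)+B$, so $\Phi(p)-R(\Omega)=A+B$. Note that every $p_e$ is at most $1/2$.

(i) Take $\beta_e=\xi_et_e$. Lemmas A.1 and A.2 give

$$\mathbb E[R(S)]\le\Phi(p)+\kappa\sum_ep_et_e^2\le\Phi(p)+2\kappa B.$$

Subtract $R(\Omega)$ and use $B\le A+B$.

(ii) Let $S'$ be a single draw, before any redrawing or filling, with indicators $\xi_e$. Take $\beta_e=\xi_et_e/(1-\varepsilon)$. Then $\mathbb E\beta=\bar\beta$, and

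$$\mathbb V[\beta_e]=\frac{p_e(1-p_e+\varepsilon p_e)t_e^2}{1-\varepsilon}\le\frac{1+\varepsilon}{1-\varepsilon}\,p_e(1-p_e)t_e^2.$$

Different subjects are independent, and $v_{i0}^Tv_{i1}=0$ in the standard model. All cross terms therefore vanish, and $\mathbb EQ_u(\beta)=Q_u(\bar\beta)+\sum_e(1+\kappa_e)\mathbb V[\beta_e]$. It follows that

$$\mathbb E[R(S')-R(\Omega)]\le(1+\kappa)\frac{1+\varepsilon}{1-\varepsilon}(A+B).$$

The size of $S'$ has mean $(1-\varepsilon)n$, and Bernstein's inequality gives $\Pr[|S'|>n]\le e^{-\varepsilon^2n/2}$. Since $R(S')-R(\Omega)\ge0$, conditioning on $|S'|\le n$ multiplies its mean by at most $(1-e^{-\varepsilon^2n/2})^{-1}$. Filling the remaining places cannot increase $R$. $\square$

### A.4 Proof of Proposition 4.4

Flip one fair coin per subject to fix its arm. For each $j\ge0$ with $2^j\le N$, draw a subject set $T_j$ by Steps 1 to 3 with budget $2^j$. List $T_0,T_1,\dots$ and then the rest of the pool, skipping repeats.

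Given $n$, take the largest $j$ with $2^{j+1}-1\le n$. The first $n$ subjects include $T_j$, so $\mathbb E[R(S_n)]\le(1+\kappa)\Phi^*_{2^j}$. Put $\lambda=2^j/n\in(1/4,1]$. For $p\in\mathcal P_n$ we have $\lambda p\in\mathcal P_{2^j}$ and $M(\lambda p)\succeq\lambda M(p)$. Hence $\Phi^*_{2^j}\le4\Phi_n^*$. $\square$

### A.5 Proof of Proposition 4.5

Condition on the enrolled subjects and on $n_0,n_1$. Put $\psi_i=k(x_i,\cdot)$. Let $c_i=1/n_1$ in arm 1 and $c_i=-1/n_0$ in arm 0. The $c_i$ are exchangeable, with $\sum c_i=0$ and $\sum c_i^2=h:=1/n_0+1/n_1$. So $\mathbb Ec_i^2=h/n$ and $\mathbb Ec_ic_j=-h/(n(n-1))$ for $i\ne j$. Therefore

$$\mathbb E\Big\|\sum_ic_i\psi_i\Big\|^2=\frac h{n-1}\sum_i\|\psi_i\|^2-\frac h{n(n-1)}\Big\|\sum_i\psi_i\Big\|^2,$$

which gives the bound.

For the test, condition on the enrolled subjects and their potential outcomes. Under the sharp null, the observed outcomes do not depend on the coins. The observed test statistic is thus a draw from its randomization distribution, and its $p$-value is at most $\alpha$ with probability at most $\alpha$. $\square$

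### A.6 Proof of Theorem 5.1

**Part (i).** We adapt the reciprocal-risk argument of Mussmann (2026), adding a term for pairs that are no longer available. Let $S^*$ be an optimal design. Write

$$\Sigma=M_{S_t}^{-1},\qquad F_t=R(S_t),\qquad u_t=\mathrm{OPT}_n/F_t,\qquad g_e=v_e^T\Sigma W\Sigma v_e.$$

The Cauchy–Schwarz inequality for the matrices $M_{S^*}^{-1/2}W^{1/2}$ and $M_{S^*}^{1/2}\Sigma W^{1/2}$ gives

$$F_t^2\le\mathrm{OPT}_n\Big(\operatorname{tr}(W\Sigma^2)+\sum_{e\in S^*}g_e\Big).$$

Since $\Sigma\preceq I$, we have $\operatorname{tr}(W\Sigma^2)\le F_t$ and $g_e\le\kappa F_t$. We use the latter bound for the at most $t$ pairs of $S^*$ whose subject is already enrolled.

Any other pair of $S^*$ is available, and adding it would decrease $R$ by $g_e/(1+v_e^T\Sigma v_e)$. The greedy choice therefore gives $g_e\le(1+\kappa)(F_t-F_{t+1})$. Dividing by $F_t^2$ and using $F_{t+1}\le F_t$, we get

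$$1\le(1+\kappa t)u_t+n(1+\kappa)(u_{t+1}-u_t).$$

Sum over $0\le t<T$, where $T\le n$. Since $0\le u_t\le u_n$,

$$\frac1{u_n}\le1+\frac{\kappa(T-1)}2+\frac{n(1+\kappa)}T.$$

Let $T_0=\sqrt{2n(1+\kappa)/\kappa}$. If $T_0\le n$, the choice $T=\lceil T_0\rceil$ gives $1/u_n\le1+\kappa T_0$, which is the claim. If $T_0>n$, use $I\preceq M_S\preceq(1+\kappa n)I$ for every design. This gives $1/u_n\le1+\kappa n<1+\kappa T_0$.

**Part (ii).** *The instance.* Put $b^2=\kappa/2$, $\gamma_0=1+b^2/4$ and $m=\lfloor\sqrt n\rfloor$. Choose $c>0$, depending only on $\kappa$, with

$$\frac{b^2}{1+b^2}<c^2<\min\Big\{\frac{b^2}{\gamma_0},\ \frac{b^2}{1+b^2/\gamma_0}\Big\}.\tag{2}$$

This is possible because $1<\gamma_0<1+b^2$. Set

$$c_1=\frac{c^2}{1+c^2},\qquad C=1+5b^2,\qquad\eta=\frac{c_1}{2(C^2+b^4)}.$$

For a small $\zeta>0$ to be chosen, the pool is as follows.

| Type | Covariate | Copies |
|---|---|---|
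| seed | $(b,b/2,0)$ | $1$ |
| $x_+$ and $x_-$ | $(b,\pm b,0)$ | $2m$ each |
| $x_c$ | $(c,0,0)$ | $n$ |
| $x_d$ | $\sqrt{\eta/m}\,(0,1,1)$ | $n$ |
| padding | $(\zeta,0,0)$ and $(0,0,\zeta/\sqrt m)$ | $\lceil\zeta^{-3}\rceil$ each |

All squared norms are at most $\kappa$. Write $Y^a(x)=x^T\theta^a$, and let $\Sigma^a$ be the posterior covariance of $\theta^a$. After multiplying $R$ by a positive constant,

$$R(S)=\sum_a\operatorname{tr}(W_\zeta\Sigma^a),\qquad W_\zeta\succeq W_0:=\operatorname{diag}(1,0,1/m),$$

and $W_\zeta\to W_0$ as $\zeta\to0$. Call the decrease of $R$ caused by a move its *gain*. We first compute gains in the limit $\zeta\to0$, where padding has gain zero.

*Gains.* Consider an arm that holds no $x_d$ and no padding, and let $M$ be its precision matrix. The third coordinate has variance $1$ and is independent of the others. The first has variance $1/J$, where $J=M_{11}-M_{12}^2/M_{22}\ge1$. Adding a subject $(z_1,z_2,0)$ raises $J$ by

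$$\Delta=\frac{(z_1-z_2M_{12}/M_{22})^2}{1+z_2^2/M_{22}}.\tag{3}$$

Its gain is $1/J-1/(J+\Delta)$, which increases with $\Delta$. The gain of $x_d$ is at most

$$\frac\eta m\Big(\frac1m+\frac{M_{12}^2}{M_{22}^2J^2}\Big).\tag{4}$$

By (2) and (3), the seed has the largest $\Delta$ at the first step. Its gain exceeds $c_1$, while (4) is at most $\eta<c_1$. So ABC3 starts with the seed, and by symmetry we may assume it joins arm 1.

*Claim.* As long as some copy of $x_\pm$ is unused, each later move either adds $x_c$ to arm 0, or adds to arm 1 the next term of the sequence $x_-,x_+,x_-,x_+,\dots$.

Suppose this has held so far. Both moves are available.

In arm 0 we have $M_{12}=0$ and $M_{22}=1$. By (2) and (3), $x_c$ is strictly better there than $x_\pm$.

In arm 1 we have $M_{12}=\pm b^2/2$ and $M_{22}\ge\gamma_0$. Its value of $J$, written $J_1$, is at most $1+(4m+1)b^2\le Cm$. The next term of the sequence has $z_2M_{12}<0$. By (3) it is strictly better than the opposite sign. It also has $\Delta\ge b^2/(1+b^2/\gamma_0)>c^2$, so it is strictly better than $x_c$. Its gain exceeds

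$$\frac{c^2}{J_1(J_1+c^2)}\ge\frac{c_1}{J_1^2}.$$

By (4), the gain of $x_d$ in either arm is at most $\eta(C^2+b^4)/J_1^2=c_1/(2J_1^2)$. So every other move is strictly worse than one of the two listed moves, which proves the claim.

For fixed $n$, this argument uses finitely many strict inequalities between gains. They all persist for sufficiently small $\zeta>0$. We also take $\zeta$ so small that $n\zeta^2\le1$ and $2\operatorname{tr}(W_\zeta-W_0)\le m^{-2}$.

*Risk of ABC3.* By the claim, arm 0 never receives the seed or any $x_\pm$. The vector $z=(0,-1,1)$ is orthogonal to $x_c$ and $x_d$. So the final precision matrix of arm 0 satisfies $z^TMz\le2+n\zeta^2\le3$. By Cauchy–Schwarz, $\Sigma^0_{33}\ge z_3^2/(z^TMz)\ge1/3$. Hence $R(S_n)\ge1/(3m)$.

*A better design.* Give each arm $m$ copies each of $x_+$ and $x_-$, and $\lfloor n/8\rfloor\ge m^2/16$ copies each of $x_c$ and $x_d$. This uses at most $4m+n/2\le n$ subjects, and we fill the rest arbitrarily. Recall that $M\succeq\lambda zz^T$ implies $z^TM^{-1}z\le1/\lambda$. In each arm the posterior variances therefore satisfy

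$$\mathbb V[\theta_1]\le\frac{16}{c^2m^2},\qquad\mathbb V[\theta_2]\le\frac1{2b^2m},\qquad\mathbb V[\theta_2+\theta_3]\le\frac{16}{\eta m}.$$

Since $\mathbb V[\theta_3]\le2\mathbb V[\theta_2]+2\mathbb V[\theta_2+\theta_3]$,

$$\mathrm{OPT}_n\le\frac1{m^2}\Big(1+\frac{32}{c^2}+\frac2{b^2}+\frac{64}\eta\Big).$$

The bracket depends only on $\kappa$, and $m\ge\sqrt n/2$. $\square$

### A.7 Proof of Theorem 5.2

A Label Cover instance consists of a $D$-regular graph, label sets $[q]$ and $[q']$, and a map $\varphi_{g,s}:[q]\to[q']$ for each edge $g$ and endpoint $s$. A labeling $\ell$ of the vertices satisfies $g=\{s,s'\}$ if $\varphi_{g,s}(\ell_s)=\varphi_{g,s'}(\ell_{s'})$. We use the following published result.

**Lemma A.3** (Guruswami et al. 2016; Theorem 2.1 in arXiv:1412.4413). *For every $\gamma>0$ there are $q,q'$ such that it is NP-hard to distinguish these cases:*

- *YES: some labeling satisfies every edge.*
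- *NO: every labeling satisfies less than a $\gamma$ fraction of the edges.*

*This holds for smooth instances, meaning that for each vertex $s$ and labels $\ell\ne\ell'$, at most a $\gamma$ fraction of the edges $g$ at $s$ have $\varphi_{g,s}(\ell)=\varphi_{g,s}(\ell')$.*

**Parameters.** Choose rationals $\alpha\in(0,1)$ and $\beta>0$ with $2\alpha^2+\beta^2\le\kappa$, and an integer $L$, such that

$$\mu:=\frac1{1+\beta^2}+\alpha^2+\frac4L+\frac2{L\alpha^2}\quad\text{satisfies}\quad\frac1{\mu(1+\alpha^2)}>1+\kappa-\varepsilon.\tag{5}$$

It suffices to take $\beta^2$ close to $\kappa$, then $\alpha$ small, then $L$ large. Apply Lemma A.3 with $\gamma=L^{-6}$.

Taking disjoint copies preserves every property in the lemma. We may thus assume that the graph consists of two identical disjoint halves, and that its number of vertices $n$ exceeds any given constant. The budget is $n$.

**The pool.** Take orthonormal vectors $f_0$, $f_s$ for each vertex $s$, and $f_{g,j}$ for each edge $g$ and $j\in[q']$. Give the two endpoints of each edge opposite signs $\omega_{g,s}\in\{\pm1\}$. For each vertex $s$ and label $\ell$, create one *main subject*

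$$x_{s,\ell}=\alpha f_0+\alpha f_s+\beta z_{s,\ell},\qquad z_{s,\ell}=\frac1{\sqrt D}\sum_{g\ni s}\omega_{g,s}f_{g,\varphi_{g,s}(\ell)}.$$

Add $c_0n^3$ padding subjects with covariate $\alpha^2f_0$, where $c_0\ge2\kappa q/\alpha^4$ is an integer constant. The pool has polynomial size, the kernel matrix is rational, and all squared norms are at most $\kappa$.

Write $Y^a(x)=x^T\theta^a$. Let $V(S)$ be the sum over both arms of the posterior variance of $f_0^T\theta^a$. The padding contributes $c_0n^3\alpha^4V(S)$ to $N\cdot R(S)$, and the main subjects contribute at most $2\kappa qn$. After multiplying $R$ by a known rational constant,

$$V(S)\le R(S)\le V(S)+n^{-2}.\tag{6}$$

Suppose an arm holds a set $T$ of main subjects and $j$ padding subjects. Let $B_T$ and $Z_T$ be the Gram matrices of the vectors $f_s$ and $z_{s,\ell}$, both indexed by $(s,\ell)\in T$. The outcomes in $T$ equal $\alpha f_0^T\theta^a$ plus an independent Gaussian vector with covariance

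$$C_T=I+\alpha^2B_T+\beta^2Z_T.$$

The posterior precision of $f_0^T\theta^a$ is therefore

$$1+\alpha^4j+\alpha^2\,\mathbf 1^TC_T^{-1}\mathbf 1.\tag{7}$$

**YES case.** Take a satisfying labeling and enroll the subjects $(s,\ell_s)$, with one half of the graph in each arm. In either arm $B_T=I$. Also $\sum_Tz_{s,\ell_s}=0$, because the two terms of each edge cancel. So $C_T\mathbf 1=(1+\alpha^2)\mathbf 1$, and (6) and (7) give

$$\mathrm{OPT}_n\le r:=\frac{4(1+\alpha^2)}{\alpha^2n}+\frac1{n^2}.$$

**NO case.** Fix any design. Let $A_s$ be the set of labels $\ell$ such that $(s,\ell)$ is enrolled in either arm, so $\sum_s|A_s|\le n$. Call $s$ *crowded* if $|A_s|>L^2$. Call an edge $g=\{s,s'\}$ *good* if neither endpoint is crowded and the $|A_s|+|A_{s'}|$ values

$$\varphi_{g,s}(\ell)\quad(\ell\in A_s),\qquad\varphi_{g,s'}(\ell')\quad(\ell'\in A_{s'})$$

are all distinct. There are $nD/2$ edges, and each edge that is not good is of one of three kinds.

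1. It has a crowded endpoint. At most $n/L^2$ vertices are crowded, so such edges form a fraction at most $2/L^2$.
2. Two labels at one uncrowded endpoint have the same value. By smoothness there are at most $n\cdot(L^4/2)\cdot\gamma D$ such edges, a fraction at most $1/L^2$.
3. Both endpoints are uncrowded, and labels at opposite ends have the same value. Label each vertex independently and uniformly from $A_s$, and arbitrarily if $A_s$ is empty. Each such edge is satisfied with probability at least $L^{-4}$. By the NO assumption, these edges form a fraction at most $L^4\gamma=1/L^2$.

Let $\rho_s$ be the fraction of the edges at $s$ that are good. The three bounds give

$$\sum_s(1-\rho_s)\le\frac{4n}{L^2}.\tag{8}$$

The matrix $Z_T$ is a sum of positive semidefinite matrices, one for each edge. A good edge contributes a diagonal matrix, with entry $1/D$ for every subject of $T$ at its endpoints. Hence $Z_T\succeq\operatorname{diag}(\rho_s)_{(s,\ell)\in T}$.

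It follows that $C_T$ dominates the block diagonal matrix with one block $(1+\beta^2\rho_s)I+\alpha^2\mathbf 1\mathbf 1^T$ per vertex. If $T$ has $t_s$ subjects at $s$, then

$$\mathbf 1^TC_T^{-1}\mathbf 1\le\sum_s\frac{t_s}{1+\beta^2\rho_s+\alpha^2t_s}.$$

At most $n/L$ vertices have $|A_s|>L$, and for each of them we bound the summand by $1/\alpha^2$. For the other vertices we use convexity in $\rho_s\in[0,1]$:

$$\frac1{1+\beta^2\rho_s}\le\frac1{1+\beta^2}+(1-\rho_s).$$

The values of $t_s$ in the two arms add up to $|A_s|$. Summing over both arms and using (8),

$$\sum_a\mathbf 1^TC_{T_a}^{-1}\mathbf 1\le\frac n{1+\beta^2}+\frac{4n}L+\frac{2n}{L\alpha^2}.$$

At most $n$ padding subjects are enrolled, so the two precisions in (7) sum to at most $2+\alpha^2\mu n$. Since $1/x+1/y\ge4/(x+y)$, (6) gives

$$\mathrm{OPT}_n\ge\frac4{2+\alpha^2\mu n}.$$

As $n\to\infty$, the ratio of this bound to $r$ tends to $1/(\mu(1+\alpha^2))$. By (5) it exceeds $1+\kappa-\varepsilon$ for all large $n$. This proves the gap for two arms.

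**One arm.** Keep only the main subjects, and let $d$ be the dimension. Repeat each edge $D$ times, so that the degree is a square and all coordinates are rational. Let $W$ be diagonal, with entry $1$ on $f_0$ and $(nd)^{-2}$ elsewhere. Then (6) holds with $V(S)$ the single posterior variance of $f_0^T\theta$.

The estimates above give $V(S)\le(1+\alpha^2)/(\alpha^2n)$ for some design in the YES case. In the NO case they give $V(S)\ge1/(1+\alpha^2\mu n)$ for every design. The limiting gap is the same. Finally, take $\Lambda=W^{-1}$ and the vectors $W^{-1/2}x_{s,\ell}$. This turns the objective into the A-optimal one, with initial leverage scores $\|x_{s,\ell}\|^2\le\kappa$.

**Policies.** Suppose a randomized polynomial-time policy has expected ratio at most $c<1+\kappa$. Choose $\varepsilon$ with $c<1+\kappa-\varepsilon$. Run the policy on outcomes simulated from the prior, to the polynomially many digits it can read. Compute $R(S)$ exactly, and accept if $R(S)<(1+\kappa-\varepsilon)r$.

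A NO instance is never accepted. By Theorem 4.1(i) and Markov's inequality, a YES instance is accepted with probability at least $1-c/(1+\kappa-\varepsilon)$, up to a negligible simulation error. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$. $\square$
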